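# A Trichotomy for Multi-Buffer Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-buffer simulation game on two Büchi automata, Duplicator may postpone her answers by keeping Spoiler's letters in several FIFO buffers. We determine the degree of unsolvability of this game for every fixed trace alphabet and every fixed choice of finite or infinite capacities. The problem is decidable, $\Sigma^1_1$-complete, or many-one equivalent to solving Büchi games on recursive graphs. The case can be read off by inspecting at most four letters at a time. For instance, if every letter has an unbounded buffer of its own and uses no other buffer, then the problem is decidable for up to three letters and $\Sigma^1_1$-complete from four letters on.

## 1 Introduction

Simulation games give sufficient conditions for language inclusion. Spoiler builds a run of one automaton, and Duplicator has to build a matching run of another. Hutagalung, Lange and Lozes [8] let Duplicator store Spoiler's letters in an unbounded buffer, and proved that the resulting problem is EXPTIME-complete. Hutagalung, Hundeshagen, Kuske, Lange and Lozes [5, 6] extended the game to several buffers. Letters that share no buffer may then overtake each other, so the game approximates inclusion up to Mazurkiewicz trace equivalence.

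With fixed finite capacities, these games can be solved in polynomial time. The main theorem of [6] shows that the situation changes with an unbounded buffer for $\{a,b\}$ and a buffer of capacity $0$ for $\{c\}$. This game is at least as hard as the recursive Büchi game problem RBG, and hence hard for all Boolean combinations of $\Sigma^1_1$-sets. The same paper proves decidability for the buffers $\{a\},\{c,d\}$ with capacities $(\omega,0)$, and remarks that both results extend to other pairs of buffers. The journal version [7] treats bounded buffers, a single unbounded buffer, and high undecidability for two buffers. Topological characterisations are developed further in [4]. To our knowledge, neither a matching upper bound nor a classification of all buffer systems has been given.

We provide both (Thm. 1). The classification has three parts.

- Every multi-buffer simulation problem reduces to RBG. The converse reduction exists whenever the alphabet contains three letters that form a *critical triple* (Sects. 3 and 4).
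- Without a critical triple the problem lies in $\Sigma^1_1$. It is $\Sigma^1_1$-complete if four pairwise independent letters use only unbounded buffers (Sects. 4 and 6).
- All remaining cases are decidable (Sects. 5 and 6). We do not determine their computational complexity.

Several ingredients come from earlier work. Making Spoiler carry out Duplicator's choices is a device of [6, 8]. The ideas of waiting on an accepting cycle until she commits herself, and of abstracting buffer contents by finitely many types, appear in [8]; see also [3]. A single unbounded letter is treated as a counter in [6]. Checking block lengths against a unary letter goes back to Ibarra [9], and we use Minsky's coding by prime exponents [12]. The geometry in Sect. 5 is in the spirit of the analysis of one-counter nets in [10].

## 2 Automata, Buffers and Recursive Games

A *trace alphabet* is a tuple $\sigma=(\Sigma_1,\dots,\Sigma_k)$ of finite alphabets with union $\Sigma$. Two letters are *dependent* if some $\Sigma_i$ contains both, and *independent* otherwise. A *capacity function* is a map $\kappa\colon\{1,\dots,k\}\to\mathbb N\cup\{\omega\}$. We put $\mathrm{cap}(a)=\min\{\kappa(i)\mid a\in\Sigma_i\}$. The letter $a$ is *bounded* if $\mathrm{cap}(a)$ is finite, and *unbounded* otherwise.

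Let $\mathcal A$ and $\mathcal B$ be nondeterministic Büchi automata over $\Sigma$. We describe the game of [6] using one word, the *buffer*, which lists the unread letters in order of arrival. Its projection to $\Sigma_i$ is the content of the $i$-th FIFO buffer.

The play starts in the initial states with an empty buffer. In each round, Spoiler takes a transition of $\mathcal A$ and appends its letter. Duplicator then takes zero or more transitions of $\mathcal B$. Each of them *reads* its letter, that is, removes an occurrence that is not preceded by a dependent letter. After her move, at most $\kappa(i)$ letters of $\Sigma_i$ may remain, for each $i$. A player without a legal move loses. Duplicator wins an infinite play if Spoiler's run is not accepting, or if her run is accepting and every occurrence is eventually read.

We write $\mathcal A\sqsubseteq^\kappa_\sigma\mathcal B$ if she has a winning strategy. In the decision problem $\sqsubseteq^\kappa_\sigma$, the input consists of the two automata.

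A *recursive Büchi game* is played by players 0 and 1 on a decidable, possibly infinitely branching graph. It has an initial node, a decidable assignment of nodes to players, and a decidable set $\mathit{Fin}$ of nodes. A player who is stuck loses, and player 0 wins an infinite play iff it visits $\mathit{Fin}$ infinitely often. The problem RBG asks whether player 0 has a winning strategy. To avoid a promise problem we take the descriptions to be primitive recursive. Our reductions from RBG also work for arbitrary halting programs.

*RBG-complete* means many-one equivalent to RBG. Since RBG is $\Pi^1_1$-hard [6], it is not in $\Sigma^1_1$. See [1] for its place in the fixpoint hierarchy over arithmetic.

We freely use that Parikh images of regular languages, semilinear sets and Presburger-definable sets of vectors of natural numbers effectively coincide [2, 13], and that Borel games are determined [11].

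## 3 The Trichotomy

A triple $(a,b,c)$ of distinct letters is *critical* if $a$ is unbounded, $c$ is independent of both $a$ and $b$, and at least one of the following holds.

- **(C1)** Exactly one of $b$ and $c$ is bounded.
- **(C2)** The letters $a$ and $b$ are dependent, and $\mathrm{cap}(b)>0$.

**Theorem 1.** *Let $\sigma$ be a trace alphabet and $\kappa$ a capacity function.*

1. *If there is a critical triple, then $\sqsubseteq^\kappa_\sigma$ is RBG-complete.*
2. *If there is no critical triple, but there are four pairwise independent unbounded letters, then $\sqsubseteq^\kappa_\sigma$ is $\Sigma^1_1$-complete.*
3. *Otherwise $\sqsubseteq^\kappa_\sigma$ is decidable.*

**Example 2.** Let $\sigma=(\{a,b\},\{b\},\{c\})$. For $\kappa=(\omega,1,0)$ the triple $(a,b,c)$ is critical, so one unbounded letter suffices for RBG-completeness. For $\kappa=(\omega,0,0)$ the problem is decidable.

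Two special cases follow by inspecting the definition.

**Corollary 3.** *With two buffers, the problem is RBG-complete if $\kappa(i)=\omega$, $|\Sigma_i\setminus\Sigma_j|\ge2$ and $\Sigma_j\setminus\Sigma_i\ne\emptyset$ for some $i\neq j$. It is decidable otherwise.*

*With any number of buffers, all unbounded, the problem is RBG-complete unless "equal or independent" is an equivalence relation. If it is one, the problem is decidable when all its classes have at most three letters, and $\Sigma^1_1$-complete otherwise.*

We begin the proof of Thm. 1 with the general upper bound. Duplicator's objective is an implication between Büchi conditions. Because her choices are finite, its premise can be replaced by deadlines.

**Theorem 4.** *For all $\sigma$ and $\kappa$, the problem $\sqsubseteq^\kappa_\sigma$ many-one reduces to RBG.*

*Proof.* Call a round a *request* if Spoiler enters an accepting state. Duplicator's obligation is that each of the following happens infinitely often: she enters an accepting state, and, for each $a\in\Sigma$, she reads an $a$ or leaves none in the buffer. A cyclic counter merges these into one event, a *grant*.

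Define a Büchi game in which player 0 acts as Duplicator and player 1 as Spoiler. At the start and after each request, player 1 also names a number $N$. If $N$ further rounds pass without a request, the play enters a loop in $\mathit{Fin}$. The other nodes of $\mathit{Fin}$ are the grants. This game has a primitive recursive description.

A winning strategy of Duplicator wins for player 0, because an infinite play without a missed deadline has infinitely many requests. If she has none, fix a winning strategy of Spoiler. The continuations of any history consistent with it form a finitely branching tree, and every infinite branch contains a request. By König's lemma, player 1 can always name a deadline that he will not miss. So he wins. ∎

## 4 Undecidability

When all buffers are unbounded, Spoiler can force a decision from Duplicator only by continuing an accepting run until she makes it. We first put RBG into a form that suits this situation.

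An *offer machine* is a finite graph with an initial state, accepting states, and distinguished *offer edges*. Each edge $e$ carries a function $f_e\colon\mathbb N_{>0}\to\mathbb N$ that has a semilinear graph and takes each positive value at most once. A *computation from $m$* follows an infinite path from the initial state, starts with the value $m$, and applies the functions along the path. All its values must be positive. It is *accepting* if it visits accepting states infinitely often. It *offers* the values produced by its offer edges.

The *good* values form the greatest set $Z$ such that every accepting computation from an element of $Z$ offers an element of $Z$. The complement is a least fixed point, so its elements have ordinal ranks. Each of them has a *refutation*: an accepting computation from it that offers only non-good values of smaller rank.

**Lemma 5.** *RBG reduces to the question whether $1$ is good in a given offer machine.*

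*Proof.* Let the nodes be natural numbers, with initial node $0$. Consider a nondeterministic counter program that takes a node $v$ from its first counter, clears the other counters, and sets $R=\{v\}$. In stage $t=0,1,\dots$ it treats each node that is in $R$ at the start of the stage.

- For a node of player 0, it selects all successors that are at most $t$.
- For a node of player 1 not treated before, it guesses a number by counting upwards. It selects this number if it is a successor, and blocks otherwise.

Selected nodes are added to $R$. Each selected node in $\mathit{Fin}$ is copied to the first counter and offered. Accepting states are visited only at the ends of stages.

The accepting computations correspond to the positional strategies of player 1 under which he is never stuck when starting from $v$. Such a computation offers exactly the nodes of $\mathit{Fin}$ reachable under the strategy in one or more moves. Reachability games are positionally determined. Hence all accepting computations offer a node of a set $Z$ iff player 0 can force a dead end of player 1 or, in one or more moves, a visit to $\mathit{Fin}\cap Z$. The greatest set $Z$ all of whose nodes have this property is her winning region.

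Finally, code the counters as prime exponents of one value. Each instruction becomes a multiplication, an exact division or a restriction of the identity, with value $0$ where it is disabled. The value $1$ codes the initial node. ∎

For the next two lemmas, fix an offer machine with edges $0,\dots,M-2$. Add a label $\rho=M-1$, the *restart*. It leads from every state to the initial one, and $f_\rho$ is the identity. Duplicator will pick an offer, and Spoiler will have to restart from it.

We build automata from main states joined by gadgets, which are finite automata with fresh non-accepting inner states. An *ending* such as $c^*a^\omega$ is a gadget that cannot be left and accepts exactly these infinite words.

**Lemma 6.** *Let $a,b,c$ be distinct, with $a$ and $c$ unbounded and $c$ independent of $a$ and $b$. If $a$ and $b$ are dependent, or if $b$ is bounded, then $\sqsubseteq^\kappa_\sigma$ is RBG-hard.*

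*Proof.* Suppose first that $a$ and $b$ are dependent. The automaton $\mathcal A$ writes one $c$ and then follows the graph of the machine, including restarts, with the same accepting states. Along a label $e$ it writes a *block*
$$(a^Mc)^m\,a^e\,b$$
of arbitrary *value* $m\ge1$. Every main state has the ending $a^\omega$.

The main states of $\mathcal B$ are $\mathsf{follow}$, which is initial, and $\mathsf{hold}$ and $\mathsf{claim}$, which are accepting. Each gadget reads a word with $Mm+e$ letters $a$ and $n$ letters $c$, followed by $b$. It realises exactly the counts with $m,n\ge1$ and $e<M$ allowed by the following table.

| from | to | condition |
|---|---|---|
| follow | follow | $e\ne\rho$ and $f_e(n)=m$ |
| follow | hold | $e$ is an offer edge and $f_e(n)=m$ |
| follow | claim | $n>m$, and $e=\rho$ or $f_e(n-m)\ne m$ |
| hold | hold | $e\ne\rho$ and $n=m$ |
| hold | follow | $e=\rho$ and $n=m$ |
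| hold | claim | $e=\rho$, $n>m$ and $n-m\ne m$ |
| claim | claim | $n=m$ |

The states $\mathsf{follow}$ and $\mathsf{hold}$ have the ending $c^*a^\omega$, while $\mathsf{claim}$ has only $a^\omega$. The *balance* after $j$ blocks is the number of $c$'s written up to the end of block $j$, minus the number read in the first $j$ gadgets.

Let $1$ be good. Duplicator reads each block in the round that completes it, which respects every capacity of $b$. In $\mathsf{follow}$ she keeps the balance equal to the current value. She moves to $\mathsf{hold}$ at the first good offer. The balance then retains the offered value, and she returns to $\mathsf{follow}$ when Spoiler restarts with this value. If he produces a wrong value or a restart while she is in $\mathsf{follow}$, or restarts with a wrong value while she is in $\mathsf{hold}$, she moves to $\mathsf{claim}$ with balance $0$.

She can therefore answer the ending at any time. If Spoiler plays an accepting run with infinitely many blocks, she reads all letters. She cannot then stay in $\mathsf{follow}$ forever, since he would have produced an accepting computation from a good value with no good offer. So she wins.

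Let $1$ not be good. Spoiler writes a refutation of $1$ and inspects her run after each block. If she has newly moved from $\mathsf{follow}$ to $\mathsf{hold}$, on a block of value $m$, he writes a restart block of value $m$ and continues with a refutation of $m$. If she has entered $\mathsf{claim}$, he takes the ending.

By injectivity of the $f_e$, the balance is the current value whenever she is in $\mathsf{follow}$, and the picked value whenever she is in $\mathsf{hold}$. She never meets a restart in $\mathsf{follow}$. Hence in a gadget that takes her to $\mathsf{claim}$ for the first time, $n-m$ differs from the previous balance. The balance becomes nonzero and stays so, and she cannot match the number of $c$'s after the ending. If she never enters $\mathsf{claim}$, the decreasing ranks allow only finitely many restarts. Spoiler's run is then accepting, whereas she either leaves letters unread or eventually visits no main state but $\mathsf{follow}$. So he wins.

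Now let $a$ and $b$ be independent, with $b$ bounded. Replace each $b$-transition of both automata by a path labelled $b^{\mathrm{cap}(b)+1}$, and give all main states the additional ending $c^\omega$. Duplicator's strategy still works. When Spoiler completes a block, she must have read its first $b$. If at that point of her run some $a$ was still unread, he takes the ending $c^\omega$. She can match infinitely many $c$'s only through the same ending, which reads no $a$, so she loses. Otherwise she reads the $a$'s block by block, and the previous argument applies. ∎

If $c$ is bounded, the value cannot be stored in unread $c$'s. We store it in an unread block instead.

**Lemma 7.** *If $(a,b,c)$ is a critical triple satisfying (C2) and $c$ is bounded, then $\sqsubseteq^\kappa_\sigma$ is RBG-hard.*

*Proof.* Call $C=c^{\mathrm{cap}(c)+1}$ a *tick*. The automaton $\mathcal A$ writes block $0$, which is $a^{M+e_0}b$ and has value $m_0=1$, and then blocks
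$$(Ca^M)^{m_i}\,a^{e_i}\,b\qquad(i\ge1,\ m_i\ge1).$$
The labels $e_0e_1\dots$ follow the graph of the machine, including restarts, with acceptance as before. The ending $a^\omega$ is available after each block. This time the intended relation is $m_{i+1}=f_{e_i}(m_i)$.

Let $N_e$ be a finite automaton over $\{a,C\}$ with Parikh image $\{(Mm+e,f_e(m))\mid m\ge1\}$. The automaton $\mathcal B$ has the same main states as before, and an accepting sink that reads every letter. Its gadgets are as follows.

- A *regular gadget* reads a word of $N_e$ and then $b$. There is one from $\mathsf{follow}$ to $\mathsf{follow}$ for each $e\ne\rho$, a separate one from $\mathsf{follow}$ to $\mathsf{hold}$ for each offer edge, and one from $\mathsf{hold}$ to $\mathsf{follow}$ for $\rho$.
- Inside a regular gadget she may *object*. She either completes the word of $N_e$ while omitting all remaining ticks, of which there must be at least one, or completes it and reads at least one extra tick. She then reads a word of $ba^*b$ and enters $\mathsf{claim}$.
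- At $\mathsf{claim}$ there are loops for all blocks $(Ca^M)^ma^eb$, and the ending $a^\omega$.
- The words $a^{Mm+e}b$ lead to the sink from $\mathsf{follow}$ if $e=\rho$, and from $\mathsf{hold}$ if $e\ne\rho$. Both states also have the ending $a^*ba^\omega$.

Let $1$ be good. When block $i$ is complete, Duplicator has exactly its $a$'s and its $b$ in the buffer. She enters the sink if she can, and she answers an ending by her ending. Otherwise she enters the regular gadget for $e_i$, choosing the one to $\mathsf{hold}$ iff $e_i$ is an offer edge and $f_{e_i}(m_i)$ is good. She follows a word of $N_{e_i}$ with $Mm_i+e_i$ letters $a$, reading the $c$'s of block $i+1$ as they arrive. She finishes the gadget when the next $b$ arrives. If there are too many or too few ticks, she objects, and copies Spoiler once she is in $\mathsf{claim}$. After each round the buffer contains no $c$ and at most one $b$. She wins as in Lemma 6.

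Let $1$ not be good. Spoiler writes a refutation with correct values. Suppose she uses regular gadgets with the right labels for blocks $0,\dots,i-1$. These consume exactly the ticks of blocks $1,\dots,i$. By the end of the first tick of block $i+1$, she must therefore have chosen a gadget for block $i$. If it is the gadget for $e_i$ that leads to $\mathsf{hold}$, Spoiler chooses $e_{i+1}=\rho$ and continues with a refutation of $m_{i+1}$. In all other cases he continues the present refutation. If she objects, he completes his block and takes the ending.

She cannot complete a gadget with a wrong label or a gadget to the sink. Her endings read only finitely many $b$'s. Without an objection she thus loses as in Lemma 6. If she completes an objection in the gadget for block $i$, she reads a number of ticks different from $m_{i+1}$ there, none for block $i+1$, and $m_j$ for each later block $j$. Her total differs from Spoiler's, so she loses again. ∎

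We turn to four independent letters. They provide two counters, and we need a $\Sigma^1_1$-hard problem that uses no more.

A *counter game* has finitely many states and two counters, initially $0$. Each state $s$ carries tests $N_1(s),N_2(s)\in\{\{0\},\mathbb N_{>0},\mathbb N\}$, which are trivial for the initial state. Each transition carries a bit. It either adds a fixed vector of $\mathbb Z^2$ to the counters or adds an arbitrary natural number to counter 2. In each step, player 1 names a bit. Player 0 must then execute a transition with this bit so that the new values pass the tests of the new state. She wins if she can continue forever.

**Lemma 8.** *Deciding whether player 0 wins a counter game is $\Sigma^1_1$-hard.*

*Proof.* We reduce from the existence of an infinite branch in a recursive tree [14]. Let its nodes be positive integers, and let $\nu_p(m)$ be the exponent of the prime $p$ in $m$. If one counter is free, a program can perform any computation on finitely many prime exponents of the other, positive, counter [12].

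A node $n$ is represented by any value $m$ of counter 1 with $\nu_2(m)=\nu_3(m)=2n$. The game first produces a representation of the root. From a representation $m$, player 0 puts some $g>0$ into counter 2, and player 1 chooses one of two checks. If the check fails, she is stuck.

1. Discard $m$. Check that $\nu_3(g)$ is odd and $\nu_2(g)=\nu_3(g)+2$. Then loop forever.
2. Form $s=m+g$. Check that $\nu_2(s)=\nu_3(s)+1$ and that $\nu_5(s)$ is a child of $\nu_2(s)/2$. Then continue with a representation of this child.

If $g$ passes the first check, then $(\nu_2(g),\nu_3(g))=(2n'+1,2n'-1)$ for some $n'\ge1$. The exponents of $m$ are even, so
$$\nu_2(s)=\min(2n,2n'+1),\qquad \nu_3(s)=\min(2n,2n'-1).$$
These differ by $1$ iff $n'=n$, and then $\nu_2(s)=2n$. So a number that passes both checks leads to a child of $n$. By the Chinese remainder theorem, every child is obtained from some such number. Hence player 0 wins iff there is an infinite branch. ∎

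**Lemma 9.** *If there are pairwise independent unbounded letters $a_0,a_1,a_2,b$, then $\sqsubseteq^\kappa_\sigma$ is $\Sigma^1_1$-hard.*

*Proof.* Let $w=a_0a_1a_2$. The automaton $\mathcal A$ has one main state, which is accepting. It has loops $w$, $wb$ and $wa_1b$, and endings $a_1^\omega$ and $a_2^\omega$. The loop $wa_1^ib$ names the bit $i$.

The main states of $\mathcal B$ are the states of a counter game. Each is accepting and has a loop $w$. A transition with bit $i$ that adds $(\delta_1,\delta_2)$ becomes a path $ba_1^izw$, where $z\in\{a_0,a_1,a_2\}^*$ satisfies $|z|_{a_j}-|z|_{a_0}=2\delta_j$ for $j=1,2$. For an arbitrary addition, $z$ ranges over $(a_2a_2)^*$. Each main state $s$ has the following endings.

- The *escape* is $b\{a_0,a_1,a_2,b\}^*(a_1^\omega+a_2^\omega)$.
- For $j=1,2$, *test $j$* reads a word $z$ over $\{a_0,a_j\}$ and then $a_{3-j}^\omega$. It realises exactly the Parikh vectors with $|z|_{a_0}-|z|_{a_j}\in2N_j(s)$.

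Let $\Delta_j$ be the number of unread $a_0$'s minus the number of unread $a_j$'s. Consider moments when both players are in main states and no $b$ is unread. If Duplicator has always used the right bit, then $\Delta_j$ is twice the value of counter $j$. Directly after her first wrong bit, $\Delta_1$ is odd.

Suppose player 0 wins. Duplicator processes Spoiler's bits in order, following the winning strategy. She waits until the whole word of a transition is available before reading it. When no $b$ is unread, she takes the loop $w$ if possible. She answers an ending by the escape if some $b$ is unread, and by the corresponding test otherwise. This wins.

Suppose player 1 wins. Spoiler names a bit according to the winning strategy and repeats $w$ until Duplicator has completed a transition. She must do so, since the $b$ has to be read and her endings accept only words with finitely many $a_0$'s. If her step is legal, he names the next bit. Eventually she uses a wrong bit or violates a test, so that $\Delta_j\notin2N_j(s)$ for some $j$. He then takes the ending $a_{3-j}^\omega$. With no $b$ left she needs test $j$, which fails. ∎

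## 5 Vector Games

This section treats pairwise independent unbounded letters. A safety condition is included for use in Sect. 6.

A *vector game* consists of two finite graphs with accepting states, one for each player, and a semilinear set $S$ of configurations. Spoiler's edges carry unit vectors, and Duplicator's carry unit vectors or $0$. The *effect* of a path is the sum of its labels. A configuration $(p,q,x)$ consists of the two states and a vector of natural numbers. For $c=(p,q,x)$ we write $c+y=(p,q,x+y)$.

In each round, Spoiler follows one edge and adds its label. Duplicator then follows a possibly empty path and subtracts its effect, keeping the vector nonnegative. *Undoing* her path from $q$ to $q'$ with effect $u$ turns $(p,q',x)$ into $(p,q,x+u)$. We require $S$ to be closed under undoing.

Duplicator loses if a round starts outside $S$. Otherwise she wins in the following cases: Spoiler is stuck; his path is not accepting; or her path is accepting and, in each coordinate, she subtracts in total the initial value plus all that he adds. Totals are taken in $\mathbb N\cup\{\omega\}$. Let $W$ be the set of configurations from which she wins.

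**Theorem 10.** *Given a vector game and a configuration, membership in $W$ is a $\Sigma^1_1$ property. In dimension at most three, $W$ is effectively semilinear.*

The set $W$ is closed under undoing, because she can prefix the undone path to her next move. It follows that $W$ is also closed under Spoiler's steps: take her winning reply and undo it.

We often use *Euler's argument*: if closed walks are removed from the edge multiset of a path and no edge disappears entirely, then what remains is a path with the same ends.

Call $Z\subseteq S$ *stable* if it has the following properties.

- **(S1)** $Z$ is closed under Spoiler's steps.
- **(S2)** Let $(p,q,x)\in Z$ with $p$ accepting, and let $e$ be the effect of a simple cycle through $p$. Then there are $M\in\mathbb N$ and a path from $q$ to some $q'$ that enters an accepting state and has effect $u\ge x$, such that $(p,q',x+Me-u)\in Z$.

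**Lemma 11.** *$W$ is the greatest stable set.*

*Proof.* To see that $W$ satisfies (S2), let Spoiler repeat the cycle against a winning strategy.

Now let $Z$ be stable. Duplicator plays in stages. In a stage that starts at $(p_0,q,x)\in Z$, she skips until she has a move into $Z$ that enters an accepting state and has effect at least $x$. By (S1) the play stays in $Z$.

Suppose Spoiler's path is accepting and some stage never ends. Choose a configuration $(p,q,x')$ of this stage such that $p$ is accepting and all edges he uses later are used infinitely often. These edges contain a simple cycle through $p$, with effect $e$ say. Take $M$, $u\ge x'\ge x$ and $q'$ from (S2). Later he returns to $p$ having used each of these edges more than $M$ times. By Euler's argument he has added $Me+g$, where $g$ is the effect of a closed walk at $p$. By (S1), her path $u$ now leads into $Z$, a contradiction. So all stages end, and she wins. ∎

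Stability is an arithmetical property of $Z$, which proves the first claim of Thm. 10. From now on the dimension is three. We will bound the size of a Presburger description of $W$, apart from its constants. This will suffice to compute $W$.

**Tame sets.** We use induction over pairs $(P,Q)$ of strongly connected components of the two graphs. Assume that $W$ has been computed on all other pairs reachable from $(P,Q)$, and call this part $W_0$.

Let $\Lambda$ be the group generated by the effects of the cycles in $P$ and $Q$. Let $\alpha(p)$ and $\beta(q)$ be the effects of fixed paths from roots of $P$ and $Q$ to $p$ and $q$. Then $P\times Q\times\mathbb Z^3$ is partitioned into *regions*
$$\Omega=\{(p,q,x)\mid x\in x_0+\alpha(p)-\beta(q)+\Lambda\}.$$
From here on we allow negative entries when following or undoing paths. Each region is closed under following and undoing paths within $P$ and $Q$. Fix a region $\Omega$.

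A quantity is *small* if it has a bound that is computable from the game and independent of $\Omega$. A set is *tame* if it is defined by a Presburger formula with integer parameters, where the formula is computable from the game and independent of $\Omega$. The parameters may depend on $\Omega$ and need not be computable. They can also select one of finitely many formulas. Sets that are Presburger-definable from tame sets are tame, and so is $\Omega$.

It suffices to show that $W\cap\Omega$ is tame. Indeed, let $Z_t$ be the subset of $P\times Q\times\mathbb N^3$ that the resulting formula defines with parameters $t$. Stability of $Z_t\cup W_0$ is a Presburger property of $t$, and $(W\cap\Omega)\cup W_0$ is stable for each region. By Lemma 11, the part of $W$ over $(P,Q)$ is the union of those $Z_t$ for which $Z_t\cup W_0$ is stable. This is an effective Presburger definition.

**Lemma 12.** *Let $p\in P$ and $q\in Q$. Let $U\subseteq\mathbb Z^3$ be invariant under translation by two linearly independent small vectors $e,e'\in\Lambda$, and closed under adding effects of closed walks at $p$ and at $q$. Then $\{(p,q,x)\in\Omega\mid x\in U\}$ is tame.*

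*Proof.* The vectors $x$ with $(p,q,x)\in\Omega$ form a coset of $\Lambda$. If $\Lambda$ has rank two, this coset splits into a small number of cosets of $\mathbb Ze+\mathbb Ze'$, and we are done. Otherwise some small closed walk at $p$ or $q$ has an effect $g$ outside the span of $e$ and $e'$, since such walks generate $\Lambda$. The coset then splits into a small number of cosets of $\mathbb Ze+\mathbb Ze'+\mathbb Zg$. On each of them, $U$ is given by a possibly infinite threshold on the coefficient of $g$. ∎

**Lemma 13.** *A subset of $\mathbb Z$ is tame iff, for some small $R\ge1$, it differs from its translate by $R$ in a small number of points. A set defined from tame sets by a small monadic second-order (MSO) formula over $(\mathbb Z,<)$ is tame.*

*Proof.* In the first claim, one direction is quantifier elimination. For the other, the set consists of a small number of intervals in each residue class modulo $R$.

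For the second claim, split $\mathbb Z$ into a small number of intervals on which all the given sets have a common small period $R$. Agreement on MSO sentences of a given quantifier rank is a congruence for concatenation of labelled linear orders, and its index is computably bounded [15]. So there is a small $N$ such that, for every word $w$, the factors $w^N$ and $w^{2N}$ are interchangeable. If $r$ is further than $3NR$ from the ends of its interval, the formula therefore does not distinguish $r$ from $r+NR$. ∎

**Directions.** For a primitive vector $d\in\mathbb N^3$, let $P_d$ be the set of accepting states of $P$ that lie on a simple cycle whose effect is a multiple of $d$. We consider only the finitely many *directions* $d$ with $P_d\neq\emptyset$. Let $\bar d$ be a small positive common multiple of these effects. It is the effect of a closed walk at each state of $P_d$. Put
$$V_d=\{(p,q,x)\mid p\in P_d,\ x\in\mathbb Z^3,\ (p,q,x+M\bar d)\in W\text{ for some }M\in\mathbb N\}.$$
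This set is $\bar d$-invariant. It is closed under undoing, and under Spoiler's paths that end in $P_d$.

For a family $G=(G_d)_d$, let $\mathrm{Safe}(G)$ consist of the nonnegative $c\in\Omega$ such that every $c'$ reached from $c$ by a possibly empty path of Spoiler satisfies the following:

- $c'\in S$;
- $c'\in W_0$ if his state is outside $P$;
- $c'\in G_d$ if his state is in $P_d$, for every $d$.

Then $W\cap\Omega=\mathrm{Safe}((V_d)_d)$. The inclusion from left to right follows from the closure properties. For the converse, the union of the right-hand side with $W$ is stable, because a configuration $c\in V_d$ inherits (S2) for cycles of direction $d$ from $c+M\bar d\in W$.

It remains to show that $V_d\cap\Omega$ is tame. Fix $d$. We write $\mathrm{Safe}[G]$ when the $d$-th member of the family is $G$ and the others are the sets $V_{d'}$.

Choose a small $\ell$ such that every strongly connected subgraph of Duplicator's graph is covered by a closed walk of length at most $\ell$. A *loop* is a closed walk of hers, of length at most $\ell$, through an accepting state. Let $\mathbb Z_d$ be the set of integer vectors that vanish outside the support of $d$.

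A *rest configuration* is a triple $(p,q,y)\in\Omega$ such that $p\in P_d$, $y\in\mathbb Z_d$, and some loop at $q$ has a positive multiple of $d$ as its effect. We define four sets.

- $Y$ is the set of rest configurations in $V_d$.
- $X$ is the set of rest configurations $c$ with $c+M\bar d\in\mathrm{Safe}[\Omega]$ for some $M$.
- $T_0$ consists of two kinds of elements $c=(p,q,y)$ of $V_d$. In the first kind, $q$ is outside $Q$ and reachable from $Q$. In the second, $c\in\Omega$ and some loop at $q$ has an effect $f$, linearly independent of $d$, such that $c-Nf\in V_d$ for all $N\in\mathbb N$.
- $T$ is the set of elements of $\Omega$ obtained from $T_0$ by undoing and by Spoiler's paths that end in $P_d$.

All four sets are $\bar d$-invariant, and $Y\subseteq X$ and $T\subseteq V_d$. For $Z\subseteq\Omega$, let ${\uparrow}Z$ be its closure under undoing paths within $Q$.

**Lemma 14.** *The sets $X$ and $T$ are tame, and $V_d\cap\Omega=T\cup{\uparrow}Y$.*

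*Proof.* Each condition in the definition of $X$ persists as $M$ grows, so we may quantify $M$ separately for each. Nonnegativity and the conditions on $S$ and $W_0$ are Presburger. For fixed $p,q$ and $d'\ne d$, consider the set of $y\in\mathbb Z^3$ such that, for some $M$, all of Spoiler's paths from $(p,q,y+M\bar d)$ to $P_{d'}$ end in $V_{d'}$. It is invariant under $\bar d$ and $\bar d'$, and closed under adding effects of closed walks at $p$ and $q$. So Lemma 12 shows that $X$ is tame.

The same lemma, with $\bar d$ and $f$, applies to $\{y\mid (p,q,y-Nf)\in V_d\text{ for all }N\}$. Hence $T_0$ and $T$ are tame.

Clearly $T\cup{\uparrow}Y\subseteq V_d\cap\Omega$. Conversely, let $(p,q,x)\in V_d\cap\Omega$. Starting from $(p,q,x+M\bar d)\in W$, let Spoiler repeat a cycle of direction $d$ against a winning strategy. Take a prefix of Duplicator's path, with effect $u$ and last state $q'$, after which all her edges recur infinitely often. Since she wins, $x-u\in\mathbb Z_d$, and the recurring edges are covered by a loop at $q'$ whose effect $f$ has the same support as $d$.

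Fix $N$. By Euler's argument, at a sufficiently late visit to $q'$ she has subtracted $u+Nf+g$, where $g$ is the effect of a closed walk at $q'$. Undoing this walk gives $(p,q',x-u-Nf)\in V_d$. Thus $(p,q',x-u)$ lies in $T_0$ or in $Y$. ∎

Call a $\bar d$-invariant set $Z\subseteq X$ *self-supporting* if each of Spoiler's paths from $Z$ to a state in $P_d$ ends in $T\cup{\uparrow}Z$.

**Lemma 15.** *$Y$ is the greatest self-supporting set.*

*Proof.* The set $Y$ is self-supporting by Lemma 14. Let $Z$ be self-supporting and put $G=T\cup{\uparrow}Z$. For $c\in Z$ we have $c+M\bar d\in\mathrm{Safe}[G]$ for all large $M$. So it suffices to show that $\mathrm{Safe}[G]\cup W$ is stable.

Condition (S1) is immediate. Condition (S2) is inherited from $W$ for directions other than $d$, and for configurations in $T$. In the remaining case, a path with effect $u$ leads from $(p,q,x)$ to some $(p,q',y)\in Z$. Duplicator appends $N\ge1$ copies of a loop whose effect $f$ is a positive multiple of $d$. She chooses $N$ so that $Nf\in\mathbb Z\bar d$ and $u+Nf\ge x$, which is possible because $x-u=y\in\mathbb Z_d$. For large $M$, the configuration $(p,q',y+M\bar d-Nf)$ lies in $\mathrm{Safe}[G]$. ∎

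The next lemma is the core of the argument. Apart from a small number of exceptions, it replaces Spoiler's arbitrary paths by paths that MSO can describe.

**Lemma 16.** *$Y$ is tame.*

*Proof.* If all labels in $P$ lie in $\mathbb Z_d$, then Spoiler's paths from $X$ to $P_d$ end in $X$. Hence $Y=X$ by Lemma 15. If $\Lambda\cap\mathbb Z_d$ has rank one, there is only a small number of rest configurations modulo $\bar d$. In both cases $Y$ is tame.

Otherwise the support of $d$ has two elements, say the first two coordinates, and $\Lambda$ has rank three. Call the third coordinate the *height*. Each $p\in P$ has a small closed walk whose effect $g_p$ has positive height. We write $\equiv$ for congruence modulo $\bar d$, and often identify a path with its effect.

*Step 1: deep vectors.* Let $g_1,\dots,g_s$ be the effects of the simple cycles of $P$ and $Q$, together with $-\bar d$. They generate a three-dimensional real cone that contains the line through $d$ and has no point of negative height. This cone therefore has the form $\{\varphi_1\ge0,\ \varphi_2\ge0\}$, for two possibly equal nonzero integer linear forms that vanish on $d$.

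Call $z$ *deep* if $\varphi_1(z),\varphi_2(z)\ge D$. We choose a small $D\ge1$ that bounds $|\varphi_1|$ and $|\varphi_2|$ on simple paths and has the following property.

> (∗) If $(p,q,x),(p',q',x')\in\Omega$ and $x'-x$ is deep, then $x'-x\equiv g_p+v+u$ for a path $v$ from $p$ to $p'$ and a path $u$ from $q'$ to $q$.

To obtain (∗), take small paths $v_0$ and $u_0$ with these ends that visit all states of $P$ and of $Q$. Then $z=x'-x-g_p-v_0-u_0$ lies in $\Lambda$. There is a small $J$ such that every point of $\Lambda$ of the form $\sum\theta_jg_j$ with $0\le\theta_j\le1$ is an integer combination of the $g_j$ with coefficients at least $-J$. For $D$ large enough, $z-J\sum g_j$ lies in the cone, so $z=\sum\lambda_jg_j$ with real $\lambda_j\ge J$. Rounding down and rewriting the remainder expresses $z$ as a combination of the $g_j$ with natural coefficients. Insert the corresponding cycles into $v_0$ and $u_0$.

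*Step 2: constants.* Let $\varphi\in\{\varphi_1,\varphi_2\}$ not be a multiple of the height, and let $\varphi'$ be the other form. Call a simple cycle of $P$ or $Q$ *extreme* for $\varphi$ if it has positive height and $\varphi$ vanishes on it. Extreme cycles are parallel modulo $d$. So there is a small vector $\gamma$ that is congruent to a positive multiple of each of them. We have $\varphi(\gamma)=0$. Also $\varphi'(\gamma)>0$, since $-\gamma$ is not in the cone.

Decompose a path of $P$ or $Q$ into a simple path and simple cycles. Both forms are at least $-D$ on the path. If $\varphi<D$ on it, then fewer than $2D$ of the cycles have $\varphi>0$. Hence there is a small $H_1$ such that every path with $\varphi<D$ and height at least $H_1$ contains more copies of some extreme cycle than are needed to form $\gamma$. Let $H_2$ exceed $H_1$ by at least the height of $\gamma$. We choose $H_1$ and $H_2$ to work for both possible forms $\varphi$.

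Let $F$ be the set of vectors of height between $0$ and $H_2$ with $|\varphi|\le D$ for some such $\varphi$. Modulo $\bar d$, it has a small number of elements.

Extend $d$ to a basis $(d,h)$ of $\mathbb Z_d$. A *row* of a $\bar d$-invariant set of configurations is the set of $h$-coordinates obtained by fixing the states, the height, and the $d$-coordinate modulo $\bar d$. The rows of $T$ of height at most $H_2$ are tame. Choose a small $R\ge D$ with $Rh\in\Lambda$ that satisfies the first claim of Lemma 13 for all of them.

Call a rest configuration $(p,q,y)$ *exceptional* if there are $p'\in P_d$ and $v\in F$ such that $(p',q,y+v)$ is in $T$ but one of $(p',q,y+v\pm Rh)$ is not. Modulo $\bar d$, the number of exceptional configurations is small.

Finally, choose a small $H$ that exceeds $D$, $H_2$ and the heights of all $g_p$. We also require that, whenever $j\gamma$ has height at least $H-H_2$,
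$$\varphi'(j\gamma)\ge 2D+|\varphi'(Rh)|.\tag{1}$$

*Step 3: a tame candidate.* Let $Z$ be the greatest $\bar d$-invariant subset of $X$ such that

- its exceptional elements belong to $Y$, and
- each of Spoiler's paths of height at most $H$ from $Z$ to $P_d$ ends in $G:=T\cup{\uparrow}Z$.

Then $Y\subseteq Z$. Fix the ends of a path of either player, its height, and its $d$-coordinate modulo $\bar d$. Its possible $h$-coordinates then form a computable Presburger subset of $\mathbb Z$. Membership of a difference of two integers in such a set is MSO-definable over $(\mathbb Z,<)$. So the rows of $Z$ are MSO-definable from the rows of $X$, the rows of $T$ up to height $H$, and the rows of the set of exceptional configurations outside $Y$. By Lemma 13, $Z$ is tame.

*Step 4: paths of any height.* By Lemma 15, it remains to show that $Z$ is self-supporting. We use induction on the height $n$ of Spoiler's path. Let $n>H$. The induction hypothesis implies that $G$ is closed under his paths of height less than $n$ that end in $P_d$. It is also closed under undoing within $Q$. In (∗), the walk $g_p$ has positive height at most $H$, so $v$ has smaller height than $x'-x$. We obtain:

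> (∗∗) Let $(p,q,x)\in G$ and $(p',q',x')\in\Omega$ with $p'\in P_d$. If $x'-x$ is deep and has height at most $n$, then $(p',q',x')\in G$.

Now let $(p,q,y)\in Z$, and let $v$ be a path of height $n$ from $p$ to $p'\in P_d$. We must show that $c=(p',q,y+v)$ lies in $G$. If $(p,q,y)$ is exceptional, it is in $Y$, and $c\in T\cup{\uparrow}Y\subseteq G$. If $v$ is deep, (∗∗) applies.

Otherwise $\varphi(v)<D$ for one of the forms, and this form is not a multiple of the height because $n>D$. By Euler's argument we can repeatedly remove extreme cycles of total effect congruent to $\gamma$. We obtain a path $v^-\in F$ from $p$ to $p'$, of height at least $H_1$, with $v\equiv v^-+j\gamma$. The number $j$ satisfies (1). By the definition of $Z$, the configuration $c^-=(p',q,y+v^-)$ lies in $G$.

Suppose $c^-\in T$. Choose $w\in\{Rh,-Rh\}$ with $\varphi(w)\ge D$. As $(p,q,y)$ is not exceptional, $c^--w\in T$. The vector $w+j\gamma$ is deep by (1), so $c\in G$ by (∗∗).

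Otherwise a path $u$ of Duplicator leads from $c^-$ to some $(p',q',y+v^--u)\in Z$. This path has the same height as $v^-$. If $\varphi(u)\ge D$, then $u+j\gamma$ is deep by (1) and has height $n$, so again $c\in G$ by (∗∗). If $\varphi(u)<D$, her path contains an extreme cycle. Repeating that cycle gives a path from $q$ to $q'$ with effect congruent to $u+j\gamma$. This path leads from $c$ into $Z$. ∎

By Lemmas 14 and 16, each set $V_d\cap\Omega$ is tame. Hence so is $W\cap\Omega$, and Thm. 10 follows.

## 6 Decidability

Assume now that there is no critical triple. We cut plays into pieces, each of which is a one-counter game or a vector game.

**Lemma 17.** *The alphabet can be partitioned into classes such that each class $K$ has the following properties.*

1. *Every unbounded letter of $K$ is independent of the other letters of $K$ and dependent on all letters outside $K$.*
2. *$K$ contains at most one unbounded letter, or only unbounded letters.*
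3. *If $K$ contains an unbounded letter, then every $b\notin K$ with $\mathrm{cap}(b)>0$ is dependent on all letters of $K$.*

*Proof.* For unbounded $a$, let $K(a)$ consist of $a$ and the letters independent of $a$.

Suppose $K(a)$ contains an unbounded $a'\ne a$. For any further $b\in K(a)$, the triple $(a',b,a)$ is not critical. So $b$ is unbounded and independent of $a'$. Thus $K(a)$ consists of pairwise independent unbounded letters, and by symmetry $K(a')=K(a)$ for all its members $a'$.

Otherwise every $c\in K(a)\setminus\{a\}$ is bounded. If some $b\notin K(a)$ is independent of such a $c$, then $\mathrm{cap}(b)=0$, because $(a,b,c)$ is not critical. This gives property 3 and shows that $K(a)$ meets no other $K(a')$.

The letters outside all sets $K(a)$ form one more class. ∎

A *phase* is a maximal sequence of consecutive rounds in which Spoiler's letters come from one class. The buffer consists of an *old part*, left from earlier phases, and a *current part*. By property 1, the current part can be recorded as a pair $(z,x)$. Here $z$ is its subword of bounded letters, whose length is limited by the capacities, and the vector $x$ counts its unbounded letters.

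A word is *clean* if it contains no unbounded letter. We have the following *blocking property*: no letter of the current part can be read while the old part is not clean.

Indeed, let $a\in K$ be an old unbounded letter, and let $b$ be the first letter written after its phase. Then $b$ depends on $a$ and is still unread. If further letters have been written, then $\mathrm{cap}(b)>0$. Each of them depends on $b$ if it lies in $K$, and on $a$ otherwise.

The old part can be arbitrarily long. To abstract it, we introduce a marker $\sharp$ that obstructs no letter and counts towards no capacity. A *step* of Duplicator reads a letter, or deletes the marker if it is the first symbol of the buffer. Bounded letters and the marker are called *tokens*. The *normalised game* differs from the original in three ways.

- When Spoiler chooses a transition that ends a phase, Duplicator may first make an extra move. Then the current part joins the old part, and a marker is appended unless one is present. Finally his letter is appended and she moves as usual.
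- Every nonempty move must remove a token or end with a clean old part.
- In plays with infinitely many phases, she must delete infinitely many markers. This replaces the requirement to read all letters.

**Lemma 18.** *Duplicator wins the original game iff she wins the normalised game.*

*Proof.* A winning strategy for the normalised game yields one for the original game. She merges each extra move with the following move, and infinitely many marker deletions imply that every letter is read.

Conversely, she runs a winning strategy of the original game privately and deletes markers as early as possible. Call a step a *checkpoint* if it removes a token or leaves the old part clean. In each round, she actually executes the private steps up to the latest checkpoint.

By the blocking property, postponed steps read only old unbounded letters. They affect neither the capacities nor the placement of markers. If Spoiler's run is accepting, all letters are read in the private play. So either infinitely many markers are deleted, or there is a last phase and its old part becomes empty. In both cases there are infinitely many checkpoints, and every private step is eventually executed. ∎

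Consider a pair $(q,u)$ of a state of $\mathcal B$ and an old part. If $u$ is clean, its *type* is $(q,u)$ itself. Otherwise a *jump* from $(q,u)$ is a sequence of steps inside $u$ that removes a token or ends with a clean word. The *events* of a jump record whether it enters an accepting state and whether it deletes the marker. The type of $(q,u)$ then consists of

- the subword of tokens of $u$, and
- the set of all pairs (events, type of the result) realised by jumps.

This is a recursion on the number of tokens, which is limited by the capacities. All types therefore lie in a computable finite set.

**Lemma 19.** *Suppose a phase ends with an old part of type $\tau$ and a current part $(z,x)$. Then the type of the new old part is determined by $\tau$, $z$ and $x$. For fixed $\tau$ and $z$, it is given by effectively semilinear conditions on $x$.*

*Proof.* Let the old part be $u$, and let $w$ be the current part followed by the new marker, if any. We use induction on the number of tokens in $uw$. If $uw$ is clean, there is nothing to prove. Otherwise the blocking property leaves two kinds of jumps from $(q,uw)$.

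A jump of the first kind leaves an unbounded letter of $u$. It is then a jump from $(q,u)$ that removes a token, and it is listed in $\tau$. Its result is $(q',u'w)$, and the induction hypothesis applies.

A jump of the second kind passes through some $(q',u'w)$ with $u'$ clean, where $(q',u')$ is $\tau$ itself or is listed in $\tau$. From there, the possible steps are described by a finite automaton that stores the state of $\mathcal B$, the remaining tokens and the events. The only further constraints are that the vector of unbounded letters read is at most $x$, and equals $x$ when the new marker is deleted. By Parikh's theorem, the relation between $x$ and the result is effectively semilinear. The result is clean or has fewer tokens, so its type is again described semilinearly. ∎

*Proof of Theorem 1.* Let $(a,b,c)$ be critical. If $c$ is unbounded, Lemma 6 applies. If $c$ is bounded and (C2) holds, Lemma 7 applies. In the remaining case $c$ is bounded, and $b$ is unbounded and independent of $a$, so Lemma 6 applies to $(a,c,b)$. Together with Thm. 4, this proves part 1. Lemma 9 gives the lower bound in part 2.

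Assume again that there is no critical triple, and consider the normalised game. The *start* of a phase consists of Spoiler's first letter, his state after it, and the type of the old part. The *outcome* of a finite phase consists of the start of the next phase and three flags. They record whether Spoiler entered an accepting state, whether Duplicator did, and whether a marker was deleted. There are finitely many starts and outcomes.

Within a phase, the old part can be replaced by its type. While it is not clean, a nonempty move is a jump, followed by further steps only if the result is clean. The capacities concern only tokens, and the outcome is determined by Lemma 19.

Say that Duplicator *enforces* a set $O$ of outcomes from a start if she can ensure the following: either the phase ends with an outcome in $O$, or no further phase begins and she wins the play.

Consider the finite game in which Spoiler chooses his first transition, and then Duplicator repeatedly names an enforceable set and Spoiler picks an outcome from it. A player without a choice loses. She wins an infinite play if the first flag is set finitely often or both other flags are set infinitely often.

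She wins this game iff she wins the normalised game. In one direction, she concatenates enforcing strategies. In the other, she maintains a history consistent with a winning strategy. She names the set of outcomes that the strategy allows from this history, and extends the history to one with the outcome picked by Spoiler.

Enlarging the collection of enforceable sets can only help her. So $\mathcal A\sqsubseteq^\kappa_\sigma\mathcal B$ is a computable positive Boolean combination of finitely many enforceability statements. It remains to classify these statements for a phase of class $K$.

If $K$ has at most one unbounded letter, the phase is a one-counter game. Its finite control stores Spoiler's state, the type, the word $z$ and the flags. By Lemma 19, the tests at the end of the phase are ultimately periodic. Infinite plays are judged by a Boolean combination of Büchi conditions. Such games are decidable, since parity games on pushdown graphs are [16].

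Otherwise $K$ consists of pairwise independent unbounded letters, and the phase is a vector game of dimension $|K|$. Spoiler's graph is $\mathcal A$ restricted to $K$, with his flag. Duplicator's states are types with her flags. Jumps, and steps inside a clean old part, are edges labelled $0$. Every old letter must be read before any current letter, by Lemma 17 and the blocking property. So the $K$-transitions and accepting states of $\mathcal B$ are used only at types whose old part contains no letter. No capacity can be exceeded during this phase.

Let $S$ consist of the configurations at which, for every transition of Spoiler with a letter outside $K$, some possibly empty extra move produces an outcome in $O$. This set is semilinear by Lemma 19, and it is closed under undoing. Duplicator moves first at the start of the phase, which makes no difference because $W$ is closed under undoing. So she enforces $O$ iff the starting configuration lies in $W$.

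By Thm. 10, all enforceability statements are $\Sigma^1_1$, which completes part 2. If there are no four pairwise independent unbounded letters, all these vector games have dimension at most three. The statements are then decidable, which proves part 3. ∎

## 7 Conclusion and Further Work

Multi-buffer simulation is decidable, $\Sigma^1_1$-complete or RBG-complete. The case depends only on the independence relation and on whether each letter has capacity zero, positive and finite, or infinite. When all buffers are unbounded, simulation is equivalent to the existence of a continuous trace-preserving map between accepting runs [6]. So Cor. 3 also classifies that problem. Three questions remain.

1. Our decision procedure comes with no useful time bound. What is the complexity of the decidable cases, in particular for two or three independent unbounded letters?

2. The variant in which Duplicator must either skip or flush her buffers was proposed in [6]. Our lower bounds keep information in unread letters, so they do not apply to it. Does it have a similar classification?

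3. Thm. 4 and Lemma 11 rely on Büchi acceptance. Which degrees arise for parity automata?
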